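# The degree of the equations defining Bayesian networks and staged trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inside the probability simplex, a discrete Bayesian network or staged tree model is cut out by quadrics. We determine the worst-case degree of the generators of its prime ideal. This degree is $2^{2^{\Theta(n)}}$ for staged trees with $n$ leaves and $2^{2^{2^{\Theta(M)}}}$ for Bayesian networks on $M$ binary variables. In both cases it is one exponential higher than a toric model, or a set-theoretic description, can require. Doubly exponential growth in the number of states already occurs for one fixed graph, the five-vertex sprinkler network, with all variables observed. We derive this from a universality theorem: the equations of that network encode the syzygies of arbitrary monomials modulo an arbitrary ideal generated by differences of monomials. It also follows that testing these equations on an infinitesimally perturbed table is EXPSPACE-hard.

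*Keywords:* Algebraic Statistics; Bayesian Networks; Staged Trees; Degree Bounds; Syzygies

## 1. Introduction

A *Bayesian network* is a statistical model whose distributions factorise into conditional probabilities along a directed acyclic graph. A *staged tree* expresses such a factorisation through a coloured event tree, and can also record relations which hold only in certain contexts (Smith and Anderson, 2008). Both kinds of model are images of polynomial maps, and a basic task of algebraic statistics is to find the ideal of all polynomials vanishing on them; see Solus (2026) for a recent survey.

Garcia et al. (2005) began the study of this ideal for Bayesian networks, and Geiger et al. (2006) treated undirected and decomposable models. Duarte and Görgen (2020) showed that the ideal of any staged tree is a saturation of an ideal of quadrics which can be read from the tree. They characterised the trees whose sum-to-one conditions may be ignored, now called *balanced*, and conjectured that certain quadratic path differences generate the ideal of every tree. Balanced trees do have Gröbner bases of degree at most two (Ananiadi and Duarte, 2021; Görgen et al., 2022). In general, quadrics do not suffice, and the ideal need not be toric in any coordinates (Nicklasson, 2023, Theorems 4.4 and 3.6).

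These results leave open how complicated the missing equations are. The closest result known to us is the theorem of De Loera and Onn (2006) that Markov bases of three-way tables are arbitrarily complicated. It concerns toric ideals, whose generators have at most exponential degree in the size of the table. We show that sum-to-one conditions raise the degree by a further exponential, that this is the worst that can happen, and that it happens for a textbook graph on five vertices.

The large degrees originate in the commutative semigroups of Mayr and Meyer (1982), whose syzygies were studied by Bayer and Stillman (1988). The idea of turning such syzygies into equations of a prime ideal by a Rees construction is due to McCullough and Peeva (2018). Our task is to find them inside the ideal of a prescribed statistical model. For a fixed graph, only the numbers of states can be chosen.

In Section 2 we recall the models, state the degree bounds as Theorem 1, and prove the upper bounds. Section 3 explains what it means for an ideal to simulate a module of syzygies. We construct simulations by staged trees in Section 4. Section 5 contains the central result, Theorem 12, which achieves the same with the sprinkler network. In Section 6 we find resultants among the equations of a network on four vertices and draw the consequences for computation. We close with open questions in Section 7. For background on ideals and elimination we refer to Cox et al. (2007).

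## 2. Staged tree models and their equations

A *staged tree* $\mathcal T$ is a finite rooted tree in which every inner vertex has at least two outgoing edges. The edges carry labels $\theta(e)$, which are distinct at each vertex. Two inner vertices have either disjoint sets of outgoing labels or the same set, in which case they are in the same *stage*. The labels of a stage sum to one, and there are no other relations among the labels. If $\mathcal T$ has $n$ leaves, its *prime ideal* $P_{\mathcal T}\subset\mathbb C[p_1,\dots,p_n]$ is the kernel of the map

$$p_i\mapsto\lambda\prod_{e\text{ on the path to leaf }i}\theta(e),$$

where $\lambda$ is a new indeterminate. This is the homogeneous version of the ideal $\ker\varphi$ of Duarte and Görgen (2020).

A Bayesian network is given by a directed acyclic graph and a finite state space for each vertex. Its parametrisation $p_x=\lambda\prod_i\theta_i(x_i\mid x_{\mathrm{pa}(i)})$ is that of a staged tree with one leaf for each joint state. A variable with a single state is treated as absent. The *sprinkler network* (Pearl, 2009, Figure 1.2) has the edges

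$$X_1\to X_2,\qquad X_1\to X_3,\qquad X_2\to X_4,\qquad X_3\to X_4,\qquad X_4\to X_5 .$$

For an ideal $P$, let $\delta(P)$ be the least $D$ such that $P$ is generated by polynomials of degree at most $D$. Let $\rho(P)$ be the least $D$ such that the complex variety $\mathrm V(P)$ is the common zero set of polynomials of degree at most $D$.

**Theorem 1.** *The largest values of $\rho$ and $\delta$ on the prime ideals of the following families of models grow as stated.*

| Family | $\rho$ | $\delta$ |
|---|---|---|
| Staged trees with at most $n$ leaves | $2^{\Theta(n)}$ | $2^{2^{\Theta(n)}}$ |
| The sprinkler network with at most $N$ states per variable | $2^{N^{\Theta(1)}}$ | $2^{2^{N^{\Theta(1)}}}$ |
| Bayesian networks on at most $M$ binary variables | $2^{2^{\Theta(M)}}$ | $2^{2^{2^{\Theta(M)}}}$ |

The lower bounds are Corollaries 8, 13 and 15. The upper bounds follow from the next statement, taking $n\le N^5$ in the second row and $n\le 2^M$ in the third.

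**Proposition 2.** *If $\mathcal T$ has $n$ leaves, then $\rho(P_{\mathcal T})\le\deg \mathrm V(P_{\mathcal T})\le 2^{n}$ and $\delta(P_{\mathcal T})\le 2^{2^{2n}}$.*

*Proof.* Let $p_{[v]}$ be the sum of the variables of the leaves below $v$. Let $I_{\mathcal T}$ be generated by the quadrics $p_{[v']}p_{[w]}-p_{[v]}p_{[w']}$, for edges $(v,v')$ and $(w,w')$ with the same label. Invert $p_{[v]}$ for all inner vertices $v$. Modulo $I_{\mathcal T}$, the assignments $\lambda\mapsto p_{[\mathrm{root}]}$ and $\theta(v,v')\mapsto p_{[v']}/p_{[v]}$ are then well defined and invert the parametrisation, as in Duarte and Görgen (2020, Proposition 6). Hence

$$P_{\mathcal T}=\bigl(I_{\mathcal T}+\langle y_vp_{[v]}-1\mid v\text{ inner}\rangle\bigr)\cap\mathbb C[p].$$

In particular $\mathrm V(P_{\mathcal T})$ is a component of an intersection of quadrics, so its degree is at most $2^n$ by Bézout's inequality. An irreducible variety of degree $D$ is the zero set of polynomials of degree at most $D$ (Heintz, 1983).

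By Dubé (1990), an ideal generated in degree at most $d$ in $k$ variables has, for every term order, a Gröbner basis of degree at most $2(d^2/2+d)^{2^{k-1}}$. We apply this to an elimination order, with $d=2$ and $k\le 2n-1$. ∎

## 3. Simulating syzygies

### 3.1. Reductions

Let $h$ be a finite family of elements of a field containing $\mathbb C$. We write $\operatorname{rel}(h)$ for its ideal of relations, in a polynomial ring with one variable for each member. A *reduction* of an ideal $P$ to an ideal $P'$ is a substitution of variables which maps $P$ onto $P'$. An affine-linear reduction gives $\rho(P')\le\rho(P)$, because $\mathrm V(P')$ is then the preimage of $\mathrm V(P)$ under an affine-linear map.

We use two kinds of reduction. The first is familiar from faces of toric varieties (Ohsugi et al., 2000).

**Lemma 3.**

1. *Suppose that the members of $g$ are homogeneous elements of nonnegative weight in a $\mathbb Z$-graded domain. Let $h$ consist of those of weight zero. Setting the other variables to zero reduces $\operatorname{rel}(g)$ to $\operatorname{rel}(h)$.*
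2. *Let $\alpha_1,\dots,\alpha_k$ be algebraically independent over $\mathbb C(h)$. Let $g$ consist of the $\alpha_j$ and of elements $L_i(\alpha)\mu_i(h)$, where $L_i$ is a Laurent monomial and $\mu_i$ is a monomial. Suppose that every variable of $h$ is one of the $\mu_i$. Sending the variables of the $\alpha_j$ to $1$ and the others to the $\mu_i$ reduces $\operatorname{rel}(g)$ to $\operatorname{rel}(h)$.*

*Proof.* In (1), the substitution takes a relation to its part of weight zero, which is a relation of $h$. It fixes every relation of $h$.

In (2), a relation of $g$ is an identity of Laurent polynomials in $\alpha$ over $\mathbb C(h)$, and we may put $\alpha=1$ in it. Conversely, every member of $h$ is a member of $g$ divided by some $L_i(\alpha)$. Inserting these expressions into a relation of $h$ and clearing denominators gives a preimage. ∎

### 3.2. Binomial systems

A *system* $\Sigma$ consists of variables $x=(x_\nu)$, pairs of distinct monomials $m_c,m'_c$ for $c=1,\dots,r$, and monomials $z_1,\dots,z_q$. Its *size* $|\Sigma|$ is the number of these variables and monomials plus the sum of their degrees. We put

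$$I=\langle m_c-m'_c\mid c=1,\dots,r\rangle,\qquad Z=\Bigl\{\sum_i f_iT_i\ \Bigm|\ f_i\in\mathbb C[x],\ \sum_i f_iz_i\in I\Bigr\},$$

where $T_1,\dots,T_q$ are new variables. Thus $Z$ is the module of syzygies of the $z_i$ modulo $I$.

Two monomials are *congruent* if one can be transformed into the other by repeatedly replacing a factor $m_c$ with $m'_c$, or conversely. The congruence classes form a basis of $\mathbb C[x]/I$. So $Z$ is spanned by the differences $wT_i-w'T_j$, where $w,w'$ are monomials and $wz_i$ is congruent to $w'z_j$.

For $\kappa\ge0$ let

$$R_\kappa=\mathbb C[x,T,\varepsilon]\big/\bigl(\langle T_1,\dots,T_q\rangle^2+\langle\varepsilon^{\kappa+1}\rangle\bigr).$$

The ideal generated by $Z$ in this ring is $ZR_\kappa=Z\oplus\varepsilon Z\oplus\dots\oplus\varepsilon^\kappa Z$. We say that an ideal $P$ of a polynomial ring *simulates $\Sigma$ with delay $\kappa$* if there is a homomorphism $\sigma$ from that ring to $R_\kappa$ such that

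$$\varepsilon^\kappa Z\subseteq\langle\sigma(P)\rangle\subseteq ZR_\kappa, \tag{1}$$

and the image of each variable has integer coefficients and degree at most one in $x$.

We need the following result of Mayr and Meyer (1982, Lemmas 6 and 8). For each $L\ge1$ there are $O(L)$ pairs of monomials of bounded degree in $O(L)$ variables, among them $\mathsf{S},\mathsf F,\mathsf C,\mathsf B$, with this property. For $e=2^{2^L}$, the monomials which are congruent to $\mathsf{SC}$ and divisible by $\mathsf S$ or $\mathsf F$ are exactly $\mathsf{SC}$ and $\mathsf{FCB}^e$. Let $\Sigma_L$ be the system with these pairs and with $z_1=\mathsf{SC}$, $z_2=\mathsf{FC}$.

**Lemma 4.** *If $P$ simulates $\Sigma_L$, then $\delta(P)\ge 2^{2^L}$.*

*Proof.* Apply $\sigma$ to generators of $P$ of degree at most $\delta(P)$, and take the coefficients of $1,\varepsilon,\dots,\varepsilon^\kappa$. These lie in $Z$ by the second inclusion in (1), and they generate $Z$ by the first. Their degree in $x$ is at most $\delta(P)$.

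Since $T_1-\mathsf B^eT_2\in Z$, one of these generators $f_1T_1+f_2T_2$ has a term $\mathsf B^j$ in $f_2$ with $j\le e$. Suppose that $j<e$. The term $\mathsf B^j\mathsf{FC}$ has to cancel modulo $I$. It is therefore congruent to a monomial $w\,\mathsf{SC}$, or to a monomial $w\,\mathsf{FC}$ with $w\ne\mathsf B^j$. Multiplying by $\mathsf B^{e-j}$, we find that $w\mathsf B^{e-j}\mathsf{SC}$ or $w\mathsf B^{e-j}\mathsf{FC}$ is congruent to $\mathsf{SC}$. Both contradict the result of Mayr and Meyer. Hence $j=e$. ∎

### 3.3. A lifting criterion

We will obtain the second inclusion in (1) by specialising parameters. The first requires identities which hold for all parameter values, and we construct these as follows.

Let $h$ be a family in a field $\mathbb F$, and suppose that $\sigma(\operatorname{rel}(h))\subseteq ZR_\kappa$. A polynomial $f$ is a *$\sigma$-unit* if $\sigma(f)$ is a nonzero constant. In this case $f(h)\ne0$, since $ZR_\kappa$ contains no such constant. Let $\mathcal U\subset\mathbb F^*$ be the group generated by the values of the $\sigma$-units, and let $\mathcal O=\mathbb C[h][\mathcal U]$. Let $\mathfrak a$ be the ideal of $\mathcal O$ generated by the members of $h$ whose variables are sent to zero. For $F,F'\in\mathbb F$ we write

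$$F\equiv F'\quad\text{if}\quad F-uF'\in\mathfrak a\ \text{ for some }u\in\mathcal U .$$

This is an equivalence relation on the whole field, and it is preserved under multiplication by elements of $\mathcal O$. We use the same symbol for a member of $h$ and for its variable.

**Lemma 5.** *In this situation, suppose that $h$ has members $\xi_\nu$ and $A_i$ with $\sigma(\xi_\nu)=x_\nu$ and $\sigma(A_i)=T_i$. Let $E$ be a polynomial with $\sigma(E)=\varepsilon^\kappa$. If some $\Phi\in\mathbb F$ satisfies*

$$m_c(\xi)\Phi\equiv m'_c(\xi)\Phi\ \text{ for all }c,\qquad z_i(\xi)\Phi\equiv EA_i\ \text{ for all }i, \tag{2}$$

*then $\varepsilon^\kappa Z\subseteq\sigma(\operatorname{rel}(h))$.*

*Proof.* Let $wz_i$ and $w'z_j$ be congruent. Following a sequence of replacements, we get

$$w(\xi)EA_i\equiv(wz_i)(\xi)\Phi\equiv(w'z_j)(\xi)\Phi\equiv w'(\xi)EA_j .$$

Clearing denominators yields a relation $u\,w(\xi)EA_i-u'\,w'(\xi)EA_j-f$, where $u,u'$ are $\sigma$-units and $\sigma(f)=0$. So $\sigma(\operatorname{rel}(h))$ contains $\varepsilon^\kappa(wT_i-\gamma\, w'T_j)$ for a constant $\gamma$. This element lies in $ZR_\kappa$, which forces $\gamma=1$. The differences $wT_i-w'T_j$ span $Z$. ∎

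## 4. Equations of staged trees

In this section we are free to design the tree. The first step resembles the Lawrence lifting of a toric ideal (Sturmfels, 1996).

**Lemma 6.** *Let $h_1,\dots,h_k$ be products of factors $\theta_j$ and $1-\theta_j$, where the $\theta_j$ are indeterminates. There is a staged tree with $3+\sum_i(\deg h_i+3)$ leaves whose prime ideal has an affine-linear reduction to $\operatorname{rel}(h)$ with integer coefficients.*

*Proof.* Put $h_0=1$. The root has edges labelled $\pi_0,\dots,\pi_k$. Its children form one stage with labels $w$ and $1-w$, and each edge labelled $1-w$ ends in a leaf. After the edge $w$ of the $i$th child we attach a path whose labels are the factors of $h_i$. Beside each edge of this path we attach a leaf, by an edge with the complementary label. The ends of the paths form one further stage, with edges $\tau$ and $1-\tau$ leading to leaves.

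Replace the coordinate of each leaf reached by $1-\tau$ with the sum of it and its sibling. Put $\alpha_i=\lambda\pi_i(1-w)$ and $\omega=w/(1-w)$. The coordinates are then $\alpha_i$, $\alpha_i\omega\tau h_i$, and products of $\alpha_i\omega$ with polynomials in the $\theta_j$.

Give $\omega$ weight $1$, $\tau$ weight $-1$, and the $\alpha_i$ and $\theta_j$ weight $0$. Lemma 3(1) leaves the $\alpha_i$, the element $\beta=\alpha_0\omega\tau$, and the elements $\alpha_i\beta\alpha_0^{-1}h_i$ for $i\ge1$. Since $\alpha_0,\dots,\alpha_k,\beta$ are algebraically independent over $\mathbb C(\theta)$, Lemma 3(2) applies. ∎

**Theorem 7.** *Every system $\Sigma$ is simulated with delay $0$ by the prime ideal of a staged tree with $O(|\Sigma|)$ leaves.*

*Proof.* Take indeterminates $x_\nu,y_\nu,\theta_c,t$, and let $h$ consist of

$$\xi_\nu=x_\nu,\quad W_\nu=x_\nu y_\nu,\quad U_c=\theta_c\,m_c(x)m'_c(y),\quad F_c=(1-\theta_c)\,m_c(x)\,t,\quad A_i=z_i(x)\,t .$$

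By Lemma 6 it suffices to show that $\operatorname{rel}(h)$ simulates $\Sigma$. Define $\sigma$ by $\xi_\nu\mapsto x_\nu$, $W_\nu\mapsto1$, $U_c\mapsto1$, $F_c\mapsto0$ and $A_i\mapsto T_i$.

In a relation $f$, specialise $y_\nu=1/x_\nu$ and $\theta_c=m'_c/m_c$. Then $W_\nu$ and $U_c$ become $1$, and $F_c$ becomes $(m_c-m'_c)t$. The coefficient of $t^0$ in the resulting identity shows that $\sigma(f)$ has no term free of $T$. The coefficient of $t^1$ then shows that $\sigma(f)\in Z$.

Before specialisation we have the identity

$$m_c(x)\,t-\frac{U_c}{m'_c(W)}\,m'_c(x)\,t=F_c .$$

So (2) holds with $\Phi=t$ and $E=1$, and Lemma 5 gives the other inclusion in (1). ∎

The sum-to-one conditions enter through the pair $U_c,F_c$. Fixing $U_c$ turns $\theta_c$ into a ratio of monomials, and the complementary label $1-\theta_c$ then produces their difference.

**Corollary 8.** *The lower bounds in the first row of Theorem 1 hold.*

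*Proof.* For $\delta$, combine Theorem 7 with Lemma 4. For $\rho$, apply Lemma 6 to the monomials $x_0$, $x_k$, and $x_jy_j$, $x_{j-1}^2y_j$ for $j=1,\dots,k$. The last $2k$ of these are algebraically independent over $\mathbb C(x_0)$, and $x_k/x_0^{2^k}$ is a Laurent monomial in them. By Lemma 3(2), a tree with $O(k)$ leaves therefore has an affine-linear reduction to $\operatorname{rel}(x_0,x_0^{2^k})$. This is the ideal of an irreducible plane curve of degree $2^k$. ∎

## 5. Equations of the sprinkler network

For a fixed graph we can no longer give each binomial a stage of its own. We use instead the sum-to-one conditions of $X_4$, which lead to linear relations with very many terms. All but two terms of each relation will be absorbed by auxiliary coordinates. The work lies in showing that these coordinates create no shortcuts.

### 5.1. Cross ratios

Let $J,K,Y$ be finite sets. We call the elements $d=(j,k)$ of $J\times K$ *cells*, and we fix a surjection $\pi:J\times K\to Y$. Take indeterminates $s_y$ for $y\in Y$ and $v_{dy}$ for $y\ne\pi(d)$. Put $v_{d\pi(d)}=1$ and

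$$\ell_d=\sum_{y\in Y}v_{dy}s_y .$$

A *cross ratio* is a quotient $\ell_{jk}\ell_{j'k'}/(\ell_{jk'}\ell_{j'k})$ with $j\ne j'$ and $k\ne k'$.

**Lemma 9.** *Let $\mathcal C$ be a finite family of cross ratios. Consider the sprinkler network in which $X_1,X_2,X_3$ have at least $|J||K|+|\mathcal C|$, $|J|$ and $|K|$ states respectively, $X_4$ has state space $Y$, and $X_5$ is binary. Its prime ideal reduces to $\operatorname{rel}(v,s,\mathcal C)$. The reduction sends each variable to an integer combination of divisors of monomials $v_{dy}s_y\chi$ with $\chi\in\mathcal C$.*

*Proof.* The factors belonging to $X_1,X_2,X_3$, together with $\lambda$, can be written as $a_{ij}b_{ik}$ with unconstrained indeterminates $a_{ij},b_{ik}$. For $d=(j,k)\in J\times K$ we make the change of parameters

$$\theta_4(y\mid j,k)=v_{dy}s_y/\ell_d,\qquad \theta_5(1\mid y)=1/s_y .$$

It is birational, since $v_{dy}$ is the ratio of the values of $\theta_4(\cdot\mid d)\,\theta_5(1\mid\cdot)$ at $y$ and at $\pi(d)$. Write $\alpha_{id}=a_{ij}b_{ik}/\ell_d$, and let $+$ denote summation over $X_5$. We use the coordinates

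$$p_{ijky1}=\alpha_{id}\,v_{dy},\qquad p_{ijky+}=\alpha_{id}\,v_{dy}s_y .$$

Assign to each state $i$ of $X_1$ a rectangle $J_i\times K_i\subseteq J\times K$. We use one $1\times1$ rectangle for each cell, one $2\times2$ rectangle for each member of $\mathcal C$, and $J_i=K_i=\emptyset$ for the remaining states. Give weight one to $a_{ij}$ for $j\notin J_i$ and to $b_{ik}$ for $k\notin K_i$, and weight zero to all other parameters. Lemma 3(1) leaves the coordinates with $d\in J_i\times K_i$.

For the state belonging to a cross ratio $\chi$, one of the four $\alpha_{id}$ equals $\chi$ times a Laurent monomial in the other three. After omitting that one for each $\chi$, the remaining $\alpha_{id}$ are algebraically independent over $\mathbb C(v,s)$. Each of them is a coordinate, namely the one with $y=\pi(d)$ and $X_5=1$.

We now apply Lemma 3(2). Each $\chi$ occurs as one of the monomials $\mu_i$. So does each $v_{dy}$, by the $1\times1$ rectangles, and so does each $s_y$, because $\pi$ is surjective. ∎

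### 5.2. An array of letters

Fix a system $\Sigma$. Let $\Gamma$ be the free abelian group, written multiplicatively, on the symbols

$$x_\nu,\quad t,\quad \varepsilon,\quad \zeta,\quad \eta,\quad g_0,\dots,g_r,\quad o_1,\dots,o_r .$$

The symbol $o_c$ will stand for $g_c(m_c-m'_c)$. Let $\Gamma_0$ be the subgroup whose basis $B$ consists of $t$, $\zeta/\varepsilon$, and all $x_\nu$, $g_c/\varepsilon$ and $o_c/\varepsilon$. Put

$$Y_0=\{g_0\},\qquad Y_c=\{g_cm_c,\ g_cm'_c\}\ \ (c\ge1),\qquad \mathcal A_0=\{\varepsilon,\zeta,o_1,\dots,o_r\}\cup Y_0\cup\dots\cup Y_r .$$

Choose a finite set $\Omega\subset\Gamma_0$ which contains $1$, the sets $B$ and $\mathcal A_0/\varepsilon$, and the elements

$$tz_i\quad(1\le i\le q),\qquad t\varepsilon/g_c,\quad t\varepsilon^3/(g_c\zeta^2)\quad(0\le c\le r).$$

We require $\Omega$ to be *connected*: each of its elements can be reached from $1$ within $\Omega$ by multiplying and dividing by elements of $B$. Joining each listed element to $1$ gives such a set of size $O(|\Sigma|)$.

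Our alphabet is $\mathcal A=\mathcal A_0\cup\eta\Omega$. We take

$$J=\{0\}\cup\mathcal A^3,\qquad K=\{1,2,3\}\sqcup\mathcal A,\qquad Y=\mathcal A\setminus\{o_1,\dots,o_r\},$$

and write a letter into each cell as follows.

- Row $0$ has the letter $\varepsilon$ in every column.
- Row $j=(j_1,j_2,j_3)$ has the letter $j_k$ in column $k\in\{1,2,3\}$, and the letter $\alpha$ in column $\alpha\in\mathcal A$.

The *value* of a Laurent monomial in the $\ell_d$ is the element of $\Gamma$ obtained by replacing each $\ell_d$ with the letter of $d$. Its *margins* are its total degrees in the individual rows and columns. A cross ratio of value $1$ is called *neutral*. The inverse of a neutral cross ratio is again one.

Every $2\times2$ pattern of letters occurs in columns $1,2$ of two distinct rows. In particular, for all $\omega\in\Omega$ and $\alpha\in\mathcal A$ there is a cross ratio of value

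$$\frac{(\eta\omega)\cdot\alpha}{\eta\cdot\varepsilon}=\frac{\omega\alpha}{\varepsilon}. \tag{3}$$

Hence every element of $\Gamma_0$ is the value of a Laurent monomial with zero margins.

**Lemma 10.** *Two Laurent monomials in the $\ell_d$ with the same margins and the same value differ by a product of neutral cross ratios.*

*Proof.* Let $G$ be the group of Laurent monomials with zero margins, modulo neutral cross ratios. We have to show that the value map is injective on $G$.

The group is generated by the elements $w_{jk}=\ell_{jk}\ell_{0\varepsilon}/(\ell_{j\varepsilon}\ell_{0k})$ with $j\ne0$. If $(j,k)$ has the letter $\alpha$ and $j'\ne0$, then each of $w_{jk}/w_{j\alpha}$ and $w_{j\alpha}/w_{j'\alpha}$ is $1$ or a neutral cross ratio. So the class of $w_{jk}$ depends only on $\alpha$. We denote it by $[\alpha]$. It has value $\alpha/\varepsilon$, and $[\varepsilon]=1$.

Since every $2\times2$ pattern occurs, an equation $\alpha\beta=\alpha'\beta'$ between letters implies $[\alpha][\beta]=[\alpha'][\beta']$. For $\omega\in\Omega$ put $\langle\omega\rangle=[\eta\omega]/[\eta]$. We obtain

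$$[\alpha]=\langle\alpha/\varepsilon\rangle\quad(\alpha\in\mathcal A_0),\qquad \langle\omega b\rangle=\langle\omega\rangle\langle b\rangle\quad(b\in B;\ \omega,\omega b\in\Omega).$$

As $\Omega$ is connected, $G$ is generated by $[\eta]$ and the $\langle b\rangle$ with $b\in B$. Their values $\eta/\varepsilon$ and $b$ are multiplicatively independent. ∎

### 5.3. The simulation

Let $\mathcal C$ consist of all neutral cross ratios, together with one cross ratio for each entry of the following list. These exist by (3).

| Name | Value | Range |
|---|---|---|
| $\xi_\nu$ | $x_\nu$ | all $\nu$ |
| $A_i$ | $tz_i$ | $1\le i\le q$ |
| $F_c$ | $to_c/g_c$ | $1\le c\le r$ |
| $D_{c,y}$ | $ty/g_c$ | $0\le c\le r$ and $y\in Y\setminus Y_c$ with $y\ne\varepsilon$ |
| $D_{c,\varepsilon}$ | $t\varepsilon^3/(g_c\zeta^2)$ | $0\le c\le r$ |

If the letter of $d$ is $y\in Y$, let $\pi(d)=y$ and let $v_d^\circ\in\mathbb Z^Y$ be the unit vector at $y$. If the letter is $o_c$, let $\pi(d)=g_cm_c$, and let $v_d^\circ$ have entry $1$ at $g_cm_c$, entry $-1$ at $g_cm'_c$, and zeros elsewhere.

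For the family $h=(v,s,\mathcal C)$ we define $\sigma$, with values in $R_2$, by

$$v_{dy}\mapsto v^\circ_{dy},\qquad s_\varepsilon\mapsto\varepsilon,\qquad \xi_\nu\mapsto x_\nu,\qquad A_i\mapsto T_i,\qquad \chi\mapsto1\ \text{ for neutral }\chi .$$

All other variables are sent to zero. These are the $F_c$ and the *auxiliary* members, by which we mean all the $D_{c,y}$, including $D_{c,\varepsilon}$, and the $s_y$ with $y\ne\varepsilon$.

**Lemma 11.** *We have $\sigma(\operatorname{rel}(h))\subseteq ZR_2$.*

*Proof.* Interpret elements of $\Gamma$ as rational functions by putting $o_c=g_c(m_c-m'_c)$. In a relation $f$, specialise $v=v^\circ$ and $s_y=y$. Every $\ell_d$ becomes its letter, which is nonzero, and so every cross ratio becomes its value. In particular $F_c$ becomes $t(m_c-m'_c)$.

Each member of $h$ thus becomes a rational function of $x$ times a Laurent monomial in $t,\varepsilon,\zeta,\eta,g_0,\dots,g_r$. We call this Laurent monomial its *type*. We claim that a product of members whose type is $\varepsilon^e$ or $\varepsilon^et$, with $e\le2$, has no auxiliary factor.

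No type has a negative exponent of $\eta$, so no factor of the product involves $\eta$. The members which do not involve $\eta$ have exponent $0$ or $1$ in $t$, and this exponent is $1$ for the $D_{c,y}$. So at most one factor is of the form $D_{c,y}$, and the types of all other factors have nonnegative exponents. There are three cases to exclude.

- A factor $D_{c,\varepsilon}$ makes the exponent of $\varepsilon$ at least three.
- For a factor $D_{c,y}$ with $y\ne\varepsilon$, either $y=\zeta$ or $y\in Y_{c'}$ with $c'\ne c$. It leaves a positive power of $\zeta$ or of $g_{c'}$.
- In the absence of these, a factor $s_y$ with $y\ne\varepsilon$ leaves a positive power of $\zeta$ or of some $g_c$.

This proves the claim.

Now compare terms of equal type in the specialised identity, for each $e\le2$. Type $\varepsilon^e$ shows that the coefficient of $\varepsilon^e$ in $\sigma(f)$ has no term free of $T$, so it has the form $\sum_i f_iT_i$. Type $\varepsilon^et$ gives an equation $\sum_if_iz_i+\sum_cf'_c\,(m_c-m'_c)=0$ with $f'_c\in\mathbb C[x]$. Hence $\sum_i f_iT_i\in Z$. ∎

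We can now prove the main result of this paper.

**Theorem 12.** *Every system $\Sigma$ is simulated with delay $2$ by the prime ideal of the sprinkler network with $O(|\Sigma|^8)$ states per variable and with $X_5$ binary.*

*Proof.* There are $O(|\Sigma|^3)$ rows and $O(|\Sigma|)$ columns, so $|\mathcal C|=O(|\Sigma|^8)$. The composite of the reduction in Lemma 9 with $\sigma$ has integer coefficients and degree at most one in $x$. By Lemmata 5 and 11 it remains to find $\Phi$ and $E$ satisfying (2).

We use the notation of Section 3.3. Neutral cross ratios lie in $\mathcal U$. By Lemma 10, two Laurent monomials with the same margins and value therefore differ by a factor in $\mathcal U$. Fix the row $j^\circ=(\varepsilon,\varepsilon,\zeta)$.

*Step 1: an exchange rule.* Let $0\le c\le r$ and $k^\circ\in\{1,2\}$. Let $Q$ be a Laurent monomial with the margins of $\ell_{j^\circ k^\circ}$ and with value $t\varepsilon^2/g_c$. Let $d,d'$ be cells which both have the letter $g_0$ if $c=0$, and which have the letters $g_cm_c$ and $g_cm'_c$ if $c\ge1$. We claim that

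$$Q\ell_d\equiv Q\ell_{d'} . \tag{4}$$

Let $\Lambda$ be the set $Y\setminus Y_c$, with $o_c$ added if $c\ge1$. In both cases $|\Lambda|=|Y|-1$. For each $\alpha\in\Lambda$ choose a cell $d_\alpha=(j,k)$ with letter $\alpha$ as follows.

- If $\alpha\ne\varepsilon$, take $k=3-k^\circ$ and a row with $j_k=\alpha$ and $j_{k^\circ}=\varepsilon$. Then $(j^\circ,k)$ and $(j,k^\circ)$ both have the letter $\varepsilon$.
- If $\alpha=\varepsilon$, take $k=3$ and a row with $j_3=\varepsilon$ and $j_{k^\circ}=\zeta$. Then $(j^\circ,k)$ and $(j,k^\circ)$ both have the letter $\zeta$.

In either case $Q\ell_{d_\alpha}$ has the same margins and value as $D_{c,\alpha}\,\ell_{j^\circ k}\,\ell_{jk^\circ}$, where we read $F_c$ for $D_{c,o_c}$. Hence $Q\ell_{d_\alpha}\in\mathfrak a$.

The forms $\ell_d$, $\ell_{d'}$ and $\ell_{d_\alpha}$ for $\alpha\in\Lambda$ are $|Y|+1$ linear forms in the $|Y|$ variables $s_y$. By Cramer's rule they satisfy an identity

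$$u\,\ell_d+u'\ell_{d'}+\sum_{\alpha\in\Lambda}u_\alpha\ell_{d_\alpha}=0,$$

whose coefficients are signed maximal minors of their coefficient matrix and lie in $\mathbb C[v]$. The vectors $v^\circ_{d_\alpha}$, together with either one of $v^\circ_d$ and $v^\circ_{d'}$, form a basis of $\mathbb Z^Y$. So $u$ and $u'$ are $\sigma$-units. Multiplying the identity by $Q$ proves (4).

*Step 2: the element $\Phi$.* For each row $j$ with $j_2=g_0$, choose a Laurent monomial $\Phi_j$ with the margins of $\ell_{j^\circ1}\ell_{j2}$ and with value $t\varepsilon^2$. It exists because $t\varepsilon/g_0\in\Gamma_0$. For two such rows $j,j'$, apply (4) with $c=0$, $k^\circ=1$ and $Q=\Phi_j/\ell_{j2}$. Together with Lemma 10 this gives

$$\Phi_j=Q\ell_{j2}\equiv Q\ell_{j'2}\equiv\Phi_{j'} .$$

We put $\Phi=\Phi_{j^*}$, where $j^*=(\varepsilon,g_0,\varepsilon)$.

*Step 3: verification of (2).* For $c\ge1$ take the rows $j=(g_cm_c,g_0,\varepsilon)$ and $j'=(g_cm'_c,g_0,\varepsilon)$. The Laurent monomial $Q=m_c(\xi)\Phi_j/\ell_{j1}$ has the margins of $\ell_{j^\circ2}$ and value $t\varepsilon^2/g_c$. By Step 2, by (4) with $k^\circ=2$, and by Lemma 10,

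$$m_c(\xi)\Phi\equiv m_c(\xi)\Phi_j=Q\ell_{j1}\equiv Q\ell_{j'1}\equiv m'_c(\xi)\Phi_{j'}\equiv m'_c(\xi)\Phi .$$

Finally, let $E=\ell_{j^\circ2}\,\ell_{j^*1}\in\mathbb C[v,s]$. Both cells have the letter $\varepsilon$, so $\sigma(E)=\varepsilon^2$. The Laurent monomials $z_i(\xi)\Phi$ and $EA_i$ have the same margins and the same value $t\varepsilon^2z_i$. Hence $z_i(\xi)\Phi\equiv EA_i$. ∎

**Corollary 13.** *The lower bounds for $\delta$ in the second and third rows of Theorem 1 hold.*

*Proof.* By Theorem 12 and Lemma 4, state spaces of size $O(L^8)$ give $\delta\ge2^{2^L}$. This is the second row.

For the third row, adjoin successive powers of $t$ to $\Omega$ until $|Y|$ is a power of two. Lemma 9 allows us to round the numbers of states of $X_1,X_2,X_3$ up to powers of two as well. Now replace each variable with $2^b$ states by a complete directed acyclic graph on $b$ binary variables. Replace each edge of the original graph by all edges from the one block to the other. The conditional distribution of each block given its parent blocks is still arbitrary, so the model is unchanged. The new network has $O(\log L)$ vertices. ∎

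## 6. An example and connections to resultants

When $X_1$ is constant, the sprinkler network becomes the graph $X_2\to X_4\leftarrow X_3$, $X_4\to X_5$. This is the cell culture network analysed by Duarte and Görgen (2020, Section 6). For binary variables its prime ideal is generated by quadrics. For larger state spaces even its zero set is hard to describe.

**Proposition 14.** *In the sprinkler network, let $X_2$ and $X_3$ have at least $a$ and $b$ states, let $X_4$ have $k$ states, and let $X_5$ be binary. For any number of states of $X_1$, the prime ideal has a linear reduction with integer coefficients to the ideal of*

$$\mathcal W=\Bigl\{(H_1,\dots,H_k)\in(\mathbb C^{a\times b})^k\ \Bigm|\ \operatorname{rank}\sum_y s_yH_y\le1\text{ for some }s\ne0\Bigr\}.$$

*Proof.* As in Lemma 9, we restrict to one state of $X_1$, to $a$ states of $X_2$ and to $b$ states of $X_3$. With $\tau_y=\theta_5(1\mid y)$, the remaining coordinates are

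$$p_{jly+}=u_jw_l\,\theta_4(y\mid j,l),\qquad p_{jly1}=p_{jly+}\,\tau_y,$$

where the $u_j$ and $w_l$ are unconstrained. Give the $u_j$ weight $1$ and the $\tau_y$ weight $-1$. Lemma 3(1) leaves the matrices $H_y=(p_{jly1})_{jl}$. They satisfy $\sum_y\tau_y^{-1}H_y=(u_jw_l)_{jl}$, so the tuple lies in $\mathcal W$.

The set $\mathcal W$ is the projection of an incidence variety which is a bundle over $\mathbb P^{k-1}$ with irreducible fibres. It is therefore closed and irreducible. At a general point of the incidence variety, all $s_y$ and all entries of $H=\sum_ys_yH_y$ are nonzero. We then recover parameters by putting $\tau_y=1/s_y$ and $\theta_4(y\mid j,l)=s_y(H_y)_{jl}/H_{jl}$. So the parametrised set is dense in $\mathcal W$. ∎

For $k=(a-1)(b-1)$, the set $\mathcal W$ is the hypersurface defined by the Chow form of the Segre variety $\mathbb P^{a-1}\times\mathbb P^{b-1}$. As a polynomial in the $H_y$, this resultant is irreducible of degree $k\binom{a+b-2}{a-1}$ (Gelfand et al., 1994, Chapter 3). For instance, giving one root of the binary cell culture network a third state produces the $2\times2\times3$ hyperdeterminant. The variety of that model cannot be cut out by equations of degree less than six.

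**Corollary 15.** *The lower bounds for $\rho$ in the second and third rows of Theorem 1 hold.*

*Proof.* Take $a=b=2^j+1$ and $k=4^j$, and give $X_2$ and $X_3$ exactly $2^{j+1}$ states. Then $\rho\ge\binom{2^{j+1}}{2^j}\ge2^{2^j}$, with at most $4^j$ states per variable. Splitting into binary variables as in Corollary 13 gives a network on $O(j)$ vertices. ∎

This completes the proof of Theorem 1. The same constructions show how hard it is to test the equations.

**Theorem 16.** *Consider the problem of deciding whether a given five-way table satisfies all equations in the prime ideal of the sprinkler network of that format. This problem is*

1. *solvable in polynomial time for tables with positive rational entries;*
2. *NP-hard for tables with rational entries;*
3. *EXPSPACE-hard for tables with entries in $\mathbb Z[T,\varepsilon]/\langle T^2,\varepsilon^3\rangle$.*

*Moreover, given a staged tree, an integer point of its variety and an integer vector, it is EXPSPACE-hard to decide whether the vector lies in the Zariski tangent space at that point.*

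*Proof.* For (1) it suffices to test the quadrics generating $I_{\mathcal T}$ (Duarte and Görgen, 2020, Theorem 3).

For (2) we reduce from the partition problem, which asks whether a given $w\in\mathbb Z^a$ is orthogonal to a vector of signs. Let $H_1,\dots,H_k$ be a rational basis of the space of symmetric matrices $H$ with constant diagonal and $Hw=0$. A complex symmetric matrix of rank one with constant diagonal is a multiple of $uu^\top$ for a sign vector $u$. So the answer is no if $k=0$, and otherwise it is yes exactly when $(H_1,\dots,H_k)\in\mathcal W$. Now apply Proposition 14.

For the remaining claims we use the theorem of Koppenhagen and Mayr (1995) that deciding whether the congruence class of a given monomial $z$ is finite is EXPSPACE-complete. Exponents written in binary can be removed by repeated squaring. Take $q=1$ and $z_1=z$, so that $Z=(I:z)T$.

If the class is infinite, then by Dickson's lemma it contains monomials $w$ and $ww'$ with $w'\ne1$, and so $1-w'\in I:z$. Conversely, if an element of $I:z$ has a nonzero constant term, then $z$ is congruent to some $zw'$ with $w'\ne1$. It is then congruent to $zw'^{\,k}$ for all $k$. Thus the class is finite if and only if $I:z\subseteq\langle x\rangle$.

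By (1) of Section 3.2, this holds if and only if a simulating homomorphism, followed by $x\mapsto0$, annihilates the prime ideal. The homomorphisms of Theorems 7 and 12 can be computed in polynomial time. Theorem 12 gives statement (3). Theorem 7 gives a point with coordinates in $\mathbb Z[T]/\langle T^2\rangle$ whose constant part lies on the variety, and this proves the claim about tangent vectors. ∎

## 7. Discussion

We make three observations on these results.

First, the lower bounds cannot come from toric geometry. A homogeneous toric ideal in $n$ variables is generated in degree at most $n$ times the product of its degree and codimension (Sturmfels, 1997). By Proposition 2, a staged tree which is toric after a linear change of coordinates thus has $\delta\le n^22^n$. The sprinkler network without $X_5$ is toric in this sense (Nicklasson, 2023, Theorem 3.3). Attaching one binary child to its sink therefore changes the growth from at most exponential to doubly exponential.

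Second, the conjecture of Duarte and Görgen (2020, Conjecture 16) cannot be repaired by adding further families of concisely described polynomials. A division-free arithmetic circuit with $k$ binary gates computes a polynomial of degree at most $2^k$. In the worst case, every generating set for a tree with $n$ leaves therefore contains a polynomial which needs $2^{\Omega(n)}$ gates.

Third, the conjecture of Eisenbud and Goto (1984) would bound $\delta(P)$ by the degree of $\mathrm V(P)$, for a homogeneous prime $P$ without linear forms. It was disproved by McCullough and Peeva (2018). The ideal of a Bayesian network contains no linear forms, because its variety contains every point mass. By Theorem 1 and Proposition 2, the ideals of the sprinkler network include counterexamples, and their generating degree is not bounded by any polynomial in their degree.

We have not determined the constants in Theorem 1, nor the graphs for which each rate of growth occurs. Networks on three vertices have quadratic ideals (Garcia et al., 2005, Proposition 5). On four vertices, Proposition 14 gives only an exponential lower bound. Our argument for five vertices uses the cycle through $X_1$ to select the cross ratios. This leaves the following question.

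**Question 17.** Does $\delta$ grow doubly exponentially in the number of states for some network on four vertices, or for some network whose underlying undirected graph is a tree?
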